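# NESTEROV-TODD INTERIOR-POINT METHODS FOR SYMMETRIC OPTIMIZATION WITH A LOGARITHMIC NUMBER OF MATRIX FACTORIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a symmetric optimization problem of rank $r$ has an optimal pair with zero duality gap and a known bound on its size. The infeasible interior-point method of Gu, Zangiabadi and Roos then finds an $\varepsilon$-solution in $O(r\log(r/\varepsilon))$ steps, each with a new coefficient matrix. Under the same assumption, and in exact arithmetic, we show that $O(\log(r/\varepsilon))$ matrices suffice, each used for $O(r)$ right-hand sides. More generally, for every $p\in[1,\sqrt r]$ we need $O(p\log(r/\varepsilon))$ factorizations and $O((r/p)\log(r/\varepsilon))$ solves. The size bound and the initial residuals enter only inside the logarithms. The classical square-root bound is the case $p=\sqrt r$. The method is deterministic, applies to every symmetric cone and uses no low-rank updates.

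**Key words.** symmetric optimization, interior-point method, Nesterov-Todd scaling, large update, Halpern iteration

**AMS subject classifications.** 17C99, 90C25, 90C51

## 1. Introduction

Most of the work in an IPM (interior-point method) usually goes into forming and factorizing matrices. For optimization over a symmetric cone with NT-scaling (Nesterov-Todd) [20], the matrix is $AP(w)A^T$. Here $A$ represents the $m$ equality constraints, $w$ is the current scaling point and $P$ is the quadratic representation. We call the formation and decomposition of this matrix a *factorization*, and its use for one right-hand side a *solve*.

Gu, Zangiabadi and Roos [5] carried the infeasible IPM of Roos [23] over from LO (linear optimization) to symmetric cones of rank $r$. Their main result [5, Theorem 4.8] assumes an optimal pair with zero duality gap and $x^*+s^*\preceq\zeta e$. It gives an $\varepsilon$-solution after $16r\log(\Gamma/\varepsilon)$ inner iterations, where $\Gamma$ is the maximum of $r\zeta^2$ and the norms of the initial residuals. Each inner iteration needs a factorization. Later full-step methods such as [10, 24] have bounds of the same order. Self-dual embedding [17, 27] lowers the factor $r$ to $\sqrt r$. Weighted barriers lower it to $\sqrt m$, up to logarithms, for LO [11] and, by a recent result of Song and Zhang [26], for SDO (semidefinite optimization). All these methods change the matrix at every step.

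We remove the polynomial factor from the number of factorizations. Put $\Lambda=\log(9r^2\Gamma/\varepsilon)$. Under the hypothesis of [5], Theorem 4.4 and Corollary 4.5 give the following bounds.

| Method | Factorizations | Solves per factorization |
|---|---|---|
| Full NT-steps [5] | $O(r\Lambda)$ | $1$ |
| Short steps with embedding [17, 20, 27] | $O(\sqrt r\,\Lambda)$ | $O(1)$ |
| This paper, $1\le p\le\sqrt r$ | $O(p\Lambda)$ | $O(r/p^2)$ |
| This paper, $p=1$ | $\Lambda/\log 2+O(\log\log 3r)$ | at most $2.1r+23$ |
| This paper, $0<\eta\le1$ | $O(\Lambda/(\eta\log 2r))$ | $O(r^{1+\eta})$ |

Each solve is accompanied by one spectral decomposition and a bounded number of products with $A$, $A^T$ and $P(\cdot)$. The case $p=1$ halves the barrier parameter at every update, so it is a large-update method, a topic raised in [5, Section 5]. The gain concerns factorizations: our total number of solves is never below the order $\sqrt r\,\Lambda$.

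For LO, savings of this kind are known, and we claim no improvement there. Karmarkar's partial updating [9], combined with short steps, needs $O(r)$ rank-one corrections per halving; see also the multistep methods in [19, Chapter 8]. The closest work is the recent paper [25]. It solves LO problems in logarithmically many long steps and recenters by means of a nonlinear fixed-point equation, an idea that we borrow.

Other cones are harder to treat by partial updating. In SDO, a rank-one change of $w$ changes $P(w)$ by an operator whose rank is of order $r$, and for a second-order cone this rank is not bounded in terms of $r$ at all. Low-rank techniques for SDO are developed in [7, 8]. Two further classes of methods reuse a matrix. Splitting-based IPMs [14] keep a single matrix, but their bounds are polynomial in $1/\varepsilon$. Projection and rescaling methods for symmetric feasibility problems [16, 21] come with bounds of order $r\log(1/\varepsilon)$ on the number of rescalings.

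Our inner iteration is built from known parts. It is the Peaceman-Rachford map [15], written with the smoothing function of Chen and Harker [1] and averaged as proposed by Halpern [6]. Halpern averaging of this splitting also appears in [28]. Our proximity measure is the divergence used by Permenter [22].

The new element is that we do not return to the central path after an update. In the setting of Section 3, doing so with only the old matrix can require $\Omega(r^2)$ solves per halving (Proposition 3.7). We show instead that $O(r)$ solves produce a scaling point whose divergence from *every later center* is under control.

Section 2 collects the tools. Section 3 treats monotone complementarity problems with a centered starting point. Section 4 deals with an infeasible start and contains the main result, and Section 5 lists some open questions.

## 2. Some analysis on symmetric cones

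**2.1. Notation.** Let $\mathcal V$ be a Euclidean Jordan algebra of rank $\rho$, with identity $e$ and cone of squares $\mathcal C$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm $\|\cdot\|$. Functions of an element are defined through its spectral decomposition, and $\|x\|^2$ is the sum of the squared eigenvalues of $x$. As in [5], all computations, including spectral decompositions, are exact.

We need the following facts from [3, Chapters II and III]. For $a\in\operatorname{int}\mathcal C$, the operator $P(a)$ is self-adjoint and positive definite, and it maps $\operatorname{int}\mathcal C$ onto itself. For $a,u\in\operatorname{int}\mathcal C$,
$$
P(a)^{-1}=P(a^{-1}),\quad P(a^{1/2})^2=P(a),\quad P(a^{1/2})e=a,\quad (P(a)u)^{-1}=P(a^{-1})u^{-1}.
$$

**2.2. Proximity measure.** For $w,u\in\operatorname{int}\mathcal C$ define (cf. [22])
$$
D(w,u):=\langle w,u^{-1}\rangle+\langle w^{-1},u\rangle-2\rho=-\langle w-u,\;w^{-1}-u^{-1}\rangle .
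$$
The facts above give $D(P(a)w,P(a)u)=D(w,u)$ for all $a\in\operatorname{int}\mathcal C$.

**Lemma 2.1.** *Let $D=D(w,u)$ and $\hat u=P(w^{-1/2})u$. Then $D\ge0$, with equality only if $w=u$, and*
$$
\|\hat u-\hat u^{-1}\|\le\sqrt{D(D+4)}\le D+2 .
$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $\hat u$, and put $d_i=\lambda_i+\lambda_i^{-1}-2\ge0$. Then $D=D(e,\hat u)=\sum_i d_i$, which vanishes only if $\hat u=e$. Since $(\lambda_i-\lambda_i^{-1})^2=d_i(d_i+4)\le d_i(D+4)$, summation gives the inequality. $\square$

For $z\in\mathcal V$ put
$$
\psi(z):=(z^2+4e)^{1/2},\qquad \varphi(z):=\tfrac12\bigl(\psi(z)+z\bigr).
$$
For real $t$, the two numbers $\frac12(\sqrt{t^2+4}\pm t)$ are positive and have product $1$. Hence $\varphi(z)\in\operatorname{int}\mathcal C$, and
$$
\varphi(z)-\varphi(z)^{-1}=z,\qquad \varphi(z)+\varphi(z)^{-1}=\psi(z). \tag{2.1}
$$

**Lemma 2.2.** *The map $\psi$ is nonexpansive, that is, $\|\psi(z)-\psi(z')\|\le\|z-z'\|$ for all $z,z'\in\mathcal V$.*

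*Proof.* Put $\alpha=\varphi(z)-\varphi(z')$ and $\beta=\varphi(z)^{-1}-\varphi(z')^{-1}$. By (2.1),
$$
\|z-z'\|^2-\|\psi(z)-\psi(z')\|^2=\|\alpha-\beta\|^2-\|\alpha+\beta\|^2=4D(\varphi(z),\varphi(z'))\ge0.\qquad\square
$$

**2.3. Halpern's iteration.** Given a nonexpansive map $T:\mathcal V\to\mathcal V$, define
$$
z_0:=0,\qquad z_{k+1}:=\frac{k+1}{k+2}\,T(z_k),\qquad g_k:=z_k-T(z_k). \tag{2.2}
$$
The next inequality is known from the analysis of this iteration. We include its proof to make clear that no fixed point is required.

**Lemma 2.3** (cf. [2, 13]). *For all $k\ge0$ one has $V_k:=k\|g_k\|^2+2\langle g_k,z_k\rangle\le0$.*

*Proof.* Since $T$ is nonexpansive,
$$
\|g_{k+1}-g_k\|^2\le2\langle g_{k+1},z_{k+1}-z_k\rangle-2\langle g_k,z_{k+1}-z_k\rangle .
$$
From $(k+2)z_{k+1}=(k+1)(z_k-g_k)$ we get
$$
z_{k+1}-z_k=-g_k-\frac{z_{k+1}}{k+1}=-\frac{(k+1)g_k+z_k}{k+2}.
$$
Substitute the first expression in the first inner product and the second expression in the second. The terms $\langle g_{k+1},g_k\rangle$ cancel, leaving $V_{k+1}/(k+1)\le V_k/(k+2)$. As $V_0=0$, induction completes the proof. $\square$

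## 3. A feasible IPM with frozen NT-scaling

**3.1. The complementarity problem.** In this section $\mathcal F\subset\mathcal V\times\mathcal V$ is an affine subspace with three properties:

- (F1) $(e,e)\in\mathcal F$;
- (F2) $\langle x-x',s-s'\rangle\ge0$ for all $(x,s),(x',s')\in\mathcal F$;
- (F3) $\dim\mathcal F=\dim\mathcal V$.

We look for $(x,s)\in\mathcal F$ with $x,s\in\mathcal C$ and $\langle x,s\rangle$ small. The first and last iterates of our method lie in $\mathcal F$, but the intermediate ones need not.

**3.2. The frozen step.** Fix $w\in\operatorname{int}\mathcal C$ and $\mu>0$. The scaled space
$$
\mathcal F(w,\mu):=\Bigl\{\mu^{-1/2}\bigl(P(w^{-1/2})x,\;P(w^{1/2})s\bigr):(x,s)\in\mathcal F\Bigr\}
$$
inherits (F2) and (F3). By (F2), the difference $(\Delta\xi,\Delta\sigma)$ of two of its points satisfies
$$
\|\Delta\xi-\Delta\sigma\|\le\|\Delta\xi+\Delta\sigma\|.
$$
So the map $(\xi,\sigma)\mapsto\xi+\sigma$ is injective on $\mathcal F(w,\mu)$, and by (F3) it is onto $\mathcal V$. Consequently
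$$
R_{w,\mu}(\xi+\sigma):=\xi-\sigma,\qquad(\xi,\sigma)\in\mathcal F(w,\mu),
$$
defines a nonexpansive map on $\mathcal V$. To evaluate $R_{w,\mu}(h)$, one solves
$$
(x,s)\in\mathcal F,\qquad x+P(w)s=\sqrt\mu\,P(w^{1/2})h. \tag{3.1}
$$
The coefficient matrix of (3.1) does not depend on $h$ or $\mu$, and it is that of an NT-step. Indeed, take a pair with scaling point $w$ and scaled vector $v$, as in [5, Section 3.4]. The full NT-step from this pair ends at the solution of (3.1) with $h=v+v^{-1}$.

By Lemma 2.2, the map $T(z):=R_{w,\mu}(\psi(z))$ is nonexpansive. A *frozen step of length $k$* computes $z_k$ from (2.2) and replaces $w$ by
$$
w^+:=P(w^{1/2})\varphi(z_k)\in\operatorname{int}\mathcal C .
$$
It solves (3.1) for $k$ right-hand sides. We call $g_k$ its *residual*.

**Lemma 3.1.** *Let $k\ge0$ and $a=\varphi(z_k)$. Then $(a-\frac12g_k,\;a^{-1}+\frac12g_k)\in\mathcal F(w,\mu)$. Moreover, every $(\xi,\sigma)\in\mathcal F(w,\mu)$ satisfies*
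$$
\langle a,\sigma\rangle+\langle a^{-1},\xi\rangle\le\rho+\langle\xi,\sigma\rangle+\frac12\|g_k\|\,\|\xi-\sigma\|-\frac{k+1}{4}\|g_k\|^2. \tag{3.2}
$$

*Proof.* By (2.1), the components of the stated pair have sum $\psi(z_k)$ and difference $z_k-g_k=R_{w,\mu}(\psi(z_k))$. So the pair belongs to $\mathcal F(w,\mu)$. Now (F2) yields
$$
\begin{aligned}
0&\le\bigl\langle a-\xi-\tfrac12g_k,\;a^{-1}-\sigma+\tfrac12g_k\bigr\rangle\\
&=\rho+\langle\xi,\sigma\rangle-\langle a,\sigma\rangle-\langle a^{-1},\xi\rangle+\tfrac12\langle g_k,z_k\rangle-\tfrac12\langle g_k,\xi-\sigma\rangle-\tfrac14\|g_k\|^2 .
\end{aligned}
$$
Lemma 2.3 gives $\frac12\langle g_k,z_k\rangle\le-\frac k4\|g_k\|^2$. Together with the Cauchy-Schwarz inequality, this proves (3.2). $\square$

**3.3. The central path.** The existence of the central path is well known [4]. It also follows quickly from Lemma 3.1.

**Lemma 3.2.** *For each $\mu>0$ there is a unique $u(\mu)\in\operatorname{int}\mathcal C$ such that $\sqrt\mu\,(u(\mu),u(\mu)^{-1})\in\mathcal F$. One has $u(1)=e$ and*
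$$
D\bigl(u(\mu),u(t^2\mu)\bigr)\le\rho\,\frac{(1-t)^2}{t},\qquad t>0. \tag{3.3}
$$

*Proof.* Take $w=e$. By (F1), we may put $\xi=\sigma=e/\sqrt\mu$ in (3.2), which gives
$$
\frac{\operatorname{tr}\psi(z_k)}{\sqrt\mu}+\frac{k+1}4\|g_k\|^2\le\rho+\frac\rho\mu .
$$
Since $\|z\|\le\operatorname{tr}\psi(z)$, the sequence $(z_k)$ is bounded, and $g_k\to0$. Let $z$ be a cluster point. By the first part of Lemma 3.1, $u(\mu)=\varphi(z)$ has the required property.

If $u$ and $u'$ have this property for $\mu$ and $t^2\mu$, respectively, then (F2) gives
$$
0\le\langle u-tu',\;u^{-1}-t(u')^{-1}\rangle=\rho(1+t^2)-t\bigl(D(u,u')+2\rho\bigr).
$$
This is (3.3). The case $t=1$ proves uniqueness, and then $u(1)=e$ by (F1). $\square$

Thus $u(\mu)$ is the NT-scaling point of the $\mu$-center.

**3.4. The algorithm.** For a barrier update parameter $\theta\in(0,1)$, put
$$
q:=\sqrt{1-\theta},\qquad\gamma:=\rho\,\frac{(1-q)^2}{q},\qquad M:=\Bigl\lceil\frac{12(\gamma+1)}q\Bigr\rceil . \tag{3.4}
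$$
Let $N'$ be the least integer with
$$
N'\ge2\qquad\text{and}\qquad M\,(q^2/16)^{2^{N'-2}}\le4. \tag{3.5}
$$
Note that $M\ge12$ and $N'\le\lceil\log_2\log_2M\rceil$.

**Algorithm 3.1.** A feasible IPM with frozen NT-scaling

```
Input:
    barrier update parameter θ, 0 < θ < 1;
    number of updates N ≥ 1.
begin
    w := e;  μ := 1;
    for j = 1, ..., N + N'
        μ-update:
            if j ≤ N then μ := (1 − θ)μ;
        frozen step:
            factorize the matrix of (3.1);  z := 0;
            for k = 1, ..., M
                z := (k/(k+1)) R_{w,μ}(ψ(z));
            w := P(w^{1/2}) φ(z);
    endfor
    full NT-step:
        return the solution (x, s) of (3.1) with h = 2e.
end
```

**3.5. Analysis of the frozen step.** Part (iii) of the next lemma is the key to our result. It shows that a step aimed at one center also controls the divergence from every other center.

**Lemma 3.3.** *Let $w^+$ result from a frozen step of length $k\ge0$ at $(w,\mu)$, and let $D=D(w,u(\mu))$. Then:*

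(i) $\displaystyle \|g_k\|\le\frac{2\sqrt{D(D+4)}}{k+1}$;

(ii) $\displaystyle D(w^+,u(\mu))\le\frac{D(D+4)}{4(k+1)}$;

(iii) *for every $t>0$,*
$$
D\bigl(w^+,u(t^2\mu)\bigr)\le\rho\,\frac{(1-t)^2}t+\frac{\|g_k\|}2\Bigl(D\bigl(w,u(t^2\mu)\bigr)+2\Bigr).
$$

*Proof.* Put $\hat u=P(w^{-1/2})u(t^2\mu)$ and $\delta=\|\hat u-\hat u^{-1}\|$. The pair $(t\hat u,t\hat u^{-1})$ lies in $\mathcal F(w,\mu)$, and $D(w^+,u(t^2\mu))=D(\varphi(z_k),\hat u)$. Inserting this pair in (3.2), dividing by $t$ and subtracting $2\rho$, we obtain
$$
D\bigl(w^+,u(t^2\mu)\bigr)\le\rho\,\frac{(1-t)^2}t+\frac\delta2\|g_k\|-\frac{k+1}{4t}\|g_k\|^2 .
$$
Dropping the last term and applying Lemma 2.1 gives (iii).

Now let $t=1$, so that $\delta^2\le D(D+4)$. The left-hand side is nonnegative, whence $\|g_k\|\le2\delta/(k+1)$. This is (i). The right-hand side, as a function of $\|g_k\|$, has maximum $\delta^2/(4(k+1))$. This gives (ii). $\square$

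**3.6. Updating the barrier parameter.** Write $w_j$ for the scaling point after $j$ main iterations, and $g^{(j)}$ for the residual of the $j$th frozen step. Put $u_j=u(q^{2j})$, so that $w_0=u_0=e$.

**Lemma 3.4.** *For $1\le j\le N$,*
$$
\|g^{(j)}\|\le\frac q2,\qquad D(w_j,u_j)\le\frac{q^2M}{16}.
$$

*Proof.* We use induction on $j$. Suppose that $\|g^{(i)}\|\le q/2$ for $1\le i<j$. We follow the divergence from the single center $u_j$ through all earlier iterations. Put
$$
B_i:=D(w_i,u_j)+2\quad(0\le i<j),\qquad B_{-1}:=0 .
$$
For $l\ge1$ we have $1-q^l\le l(1-q)$, and hence $\rho(1-q^l)^2/q^l\le\gamma\,l^2q^{1-l}$. It follows that
$$
B_{j-l}\le2+\gamma\,l^2q^{1-l}+\frac q4\,B_{j-l-1},\qquad 1\le l\le j .
$$
For $l<j$ this comes from Lemma 3.3(iii), applied to iteration $j-l$ with $t=q^l$. For $l=j$ it comes from (3.3). Repeated substitution gives
$$
B_{j-1}\le\sum_{l=1}^j\Bigl(\frac q4\Bigr)^{l-1}\bigl(2+\gamma\,l^2q^{1-l}\bigr)\le\frac83+\gamma\sum_{l=1}^\infty\frac{l^2}{4^{l-1}}=\frac83+\frac{80}{27}\gamma .
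$$
Thus $B_{j-1}\le3(\gamma+1)\le qM/4$.

Lemma 3.3(i) now yields $\|g^{(j)}\|\le2B_{j-1}/(M+1)\le q/2$. Finally, Lemma 3.3(iii) with $t=1$ yields $D(w_j,u_j)\le\frac q4B_{j-1}\le q^2M/16$. $\square$

The proof also shows that each of the first $N$ frozen steps may be stopped as soon as its residual has norm at most $q/2$.

**3.7. The centering steps.** In the last $N'$ main iterations $\mu$ is fixed.

**Lemma 3.5.** *One has $D(w_{N+N'},u_N)\le1/15$.*

*Proof.* Put $D_i=D(w_{N+i},u_N)$. By Lemma 3.3(ii),
$$
D_{i+1}\le\frac{D_i(D_i+4)}{4M}.
$$
If $D_i\ge4$, this implies $D_{i+1}/M\le(D_i/M)^2$. If $D_i\le4$, it implies $D_{i+1}\le2/3$, because $M\ge12$. Starting from Lemma 3.4, induction gives
$$
D_i\le\max\bigl\{4,\;M(q^2/16)^{2^i}\bigr\}.
$$
By (3.5), $D_{N'-2}\le4$. Hence $D_{N'-1}\le2/3$ and $D_{N'}\le\frac23\cdot\frac{14}3\cdot\frac1{48}<\frac1{15}$. $\square$

**3.8. Iteration bound.**

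**Theorem 3.6.** *Assume (F1)–(F3). Algorithm 3.1 uses $N+N'+1$ coefficient matrices in (3.1), each for at most $M$ right-hand sides. Let $\mu=(1-\theta)^N$ and let $w$ be the final scaling point. The output $(x,s)\in\mathcal F$ has the form*
$$
x=\sqrt\mu\,P(w^{1/2})(e+d),\qquad s=\sqrt\mu\,P(w^{-1/2})(e-d),\qquad\|d\|^2\le\tfrac13. \tag{3.6}
$$
*In particular, $x,s\in\operatorname{int}\mathcal C$ and $0<\langle x,s\rangle\le\rho\mu$.*

*Proof.* The counts can be read off from the algorithm. Apply Lemma 3.1 with $k=0$ at the final $(w,\mu)$. Since $\varphi(0)=e$, the pair $(e+d,e-d)$ with $d=-g_0/2$ lies in $\mathcal F(w,\mu)$. Its components add up to $2e$, so it is the scaled output. Lemmas 3.3(i) and 3.5 give $\|d\|^2\le\frac1{15}\cdot\frac{61}{15}<\frac13$. Therefore $e\pm d\in\operatorname{int}\mathcal C$, and $\langle x,s\rangle=\mu(\rho-\|d\|^2)$. $\square$

**3.9. The cost of recentering with one matrix.** This subsection is not needed for the main result. It explains why Algorithm 3.1 postpones centering until the end.

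Start at $w=e$ and make one $\mu$-update. By (3.3) and Lemma 3.3(ii), a frozen step with $k+1\ge\gamma(\gamma+4)/2$ brings the divergence from the new center down to $1/2$. This quadratic dependence on $\gamma$ cannot be improved. For fixed $\theta$ it is of order $\rho^2$, whereas $M$ is of order $\rho$. The proof uses the shift operator and resisting oracle familiar from information-based complexity [18].

**Proposition 3.7.** *Let $\rho\ge2$, $\theta\in(0,1)$ and $k\ge0$ satisfy $k+1\le\gamma^2/100$. There is an algebra $\mathcal V$ of rank $\rho$ with the following property. Suppose a deterministic procedure learns about $\mathcal F$ only by solving (3.1) with $w=e$ for $k$ right-hand sides of its choice, and then returns $\bar w\in\operatorname{int}\mathcal C$. Then $D(\bar w,u(1-\theta))>1/2$ for some $\mathcal F$ satisfying (F1)–(F3).*

*Proof.* Put
$$
\lambda=\frac\gamma5\ge2,\qquad \ell_\pm=\frac1{\sqrt2}\Bigl(3\lambda\pm\frac3{4\lambda}\Bigr),\qquad\alpha=\frac{\ell_-}{\ell_+}\in(0,1).
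$$
Then $\ell_+^2-\ell_-^2=9/2$ and $1-\alpha^2\le\lambda^{-2}$. Choose $n\ge k+2$ with $\alpha^{2n}\le1/2$. Let $\beta_i=\beta_1\alpha^{i-1}>0$ for $1\le i\le n$, normalized by $\sum_i\beta_i^2=1$. Then $\beta_1^2\le2(1-\alpha^2)$, so
$$
\beta_1^2\le2\lambda^{-2},\qquad \ell_+^2\beta_1^2\le9. \tag{3.7}
$$

Let $\mathcal V$ be the product of $\mathbb R^{\rho-2}$ and a second-order cone algebra, with identity $e'$, whose subspace $\mathcal W$ of traceless elements has dimension $2n$. Each unit vector $f\in\mathcal W$ defines a Jordan frame $\pi_\pm(f)=\frac12(e'\pm\sqrt2f)$ of the second factor. For orthonormal $f_1,\dots,f_n\in\mathcal W$, to be chosen later, set
$$
f=\sum_i\beta_if_i,\qquad u=\bigl((1,\dots,1),\;4\lambda\,\pi_+(f)+\lambda\,\pi_-(f)\bigr).
$$
Then
$$
u+u^{-1}-\tfrac2qe=v+\ell_-f,\qquad u-u^{-1}=v'+\ell_+f,
$$
where $v$ and $v'$ are orthogonal to $\mathcal W$ and independent of the $f_i$. The squared norms of the two left-hand sides differ by
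$$
4\bigl\langle u-\tfrac1qe,\;u^{-1}-\tfrac1qe\bigr\rangle=\frac4q\bigl(\gamma-D(e,u)\bigr)=\frac4q\Bigl(4-\frac5{4\lambda}\Bigr)\ge9 .
$$
Since $\ell_+>\ell_-$, it follows that $\|v\|^2\ge\|v'\|^2+9$. Define
$$
Qh=\frac{\langle v,h\rangle}{\|v\|^2}\bigl(v'+\ell_+\beta_1f_1\bigr)+\sum_{i=1}^{n-1}\langle f_i,h\rangle f_{i+1}. \tag{3.8}
$$
By (3.7), $Q$ maps the orthonormal vectors $v/\|v\|,f_1,\dots,f_{n-1}$ to orthogonal vectors of norm at most one. It vanishes on their orthogonal complement, so $\|Q\|\le1$. Hence
$$
\mathcal F=\{(x,s):x-s=Q(x+s-2e)\}
$$
satisfies (F1)–(F3). From $\ell_-\beta_i=\ell_+\beta_{i+1}$ we get $Q(v+\ell_-f)=v'+\ell_+f$, which means that $u=u(q^2)$.

Solving (3.1) with $w=e$ amounts to evaluating $Q$ once. Fix $f_1$ arbitrarily. When the $j$th argument $h_j$ is submitted, choose $f_{j+1}$ orthogonal to $f_1,\dots,f_j$ and $h_1,\dots,h_j$, and answer by (3.8) with the sum ending at $i=j$. Write the second component of the output as $\bar w_+\pi_+(\bar f)+\bar w_-\pi_-(\bar f)$, with a unit vector $\bar f\in\mathcal W$. Complete the orthonormal family by vectors $f_{k+2},\dots,f_n$ orthogonal to $\bar f$ and to all $h_j$.

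All answers agree with (3.8), because $f_i\perp h_j$ whenever $i>j$. Moreover, $\chi=\langle f,\bar f\rangle$ satisfies $\chi^2\le(k+1)\beta_1^2\le1/2$. For either sign, direct computation gives
$$
\langle\pi_\pm(\bar f),u\rangle\,\langle\pi_\pm(\bar f),u^{-1}\rangle=1+\tfrac9{16}(1-\chi^2)\ge\tfrac{41}{32}.
$$
The first factor of $\mathcal V$ contributes a nonnegative amount to $D(\bar w,u)$. By the arithmetic-geometric mean inequality,
$$
D(\bar w,u)\ge\sum_\pm\Bigl(\bar w_\pm\langle\pi_\pm(\bar f),u^{-1}\rangle+\bar w_\pm^{-1}\langle\pi_\pm(\bar f),u\rangle\Bigr)-4\ge4\sqrt{\tfrac{41}{32}}-4>\tfrac12.\qquad\square
$$

## 4. An infeasible IPM with frozen NT-scaling

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$ and cone of squares $\mathcal K$. We consider
$$
\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\}, \tag{CP}
$$
$$
\max\{b^Ty:A^Ty+s=c,\ s\in\mathcal K\}. \tag{CD}
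$$
As in [5], $A:\mathcal J\to\mathbb R^m$ has full row rank, and $A^T$ is its adjoint. A triple $(x,y,s)$ with $x,s\in\mathcal K$ is an *$\varepsilon$-solution* if $\|b-Ax\|$, $\|c-A^Ty-s\|$ and $\langle x,s\rangle$ are all at most $\varepsilon$.

Given $\zeta>0$, the starting point is $(\zeta e,0,\zeta e)$. Its residuals are $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. We put
$$
\Gamma:=\max\{r\zeta^2,\|r_b^0\|,\|r_c^0\|\},\qquad\Lambda:=\log\frac{9r^2\,\Gamma}\varepsilon .
$$
We assume $0<\varepsilon\le\Gamma$, since otherwise the starting point is an $\varepsilon$-solution. Thus $\Lambda\ge2\log3r$.

**4.1. Perturbed problems.** We homogenize the perturbed problems of [5], which leads to the self-dual embedding of [17, 27]. Let $\bar b,\bar c,\bar r_b,\bar r_c$ denote $b,c,r_b^0,r_c^0$ divided by $\zeta$. With scalar unknowns $\tau,\kappa,\nu$, consider
$$
Ax=\tau\bar b-\nu\bar r_b, \tag{4.1}
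$$
$$
A^Ty+s=\tau\bar c-\nu\bar r_c, \tag{4.2}
$$
$$
\langle\bar c,x\rangle-\bar b^Ty+\kappa=\nu(\operatorname{tr}\bar c+1), \tag{4.3}
$$
$$
\operatorname{tr}(x+s)+\tau+\kappa=(r+1)(1+\nu). \tag{4.4}
$$
We work in $\mathcal V=\mathcal J\times\mathbb R$, which has rank $\rho=r+1$, identity $E=(e,1)$ and cone $\mathcal C=\mathcal K\times\mathbb R_+$. Write $X=(x,\tau)$ and $S=(s,\kappa)$. Let $\mathcal F$ consist of all $(X,S)$ that satisfy (4.1)–(4.4) for some $(y,\nu)$. The pair $(X,S)$ determines $\nu$ by (4.4), and then $y$ by (4.2).

**Lemma 4.1.** *The space $\mathcal F$ satisfies (F1)–(F3), and $\langle X,S\rangle=\rho\nu$ on $\mathcal F$.*

*Proof.* The choice $X=S=E$, $y=0$, $\nu=1$ solves the system, so (F1) holds.

Let $\mathcal H$ be the linear space of all $(X,S)$ that satisfy (4.1)–(4.3) with $\nu=0$ and some $y$. On $\mathcal H$,
$$
\langle X,S\rangle=\langle x,\tau\bar c-A^Ty\rangle+\tau\kappa=\tau\bigl(\langle\bar c,x\rangle-\bar b^Ty+\kappa\bigr)=0. \tag{4.5}
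$$
If $(X,S)\in\mathcal F$, then $(X-\nu E,S-\nu E)\in\mathcal H$. So (4.4) and (4.5) give
$$
0=\langle X,S\rangle-\nu\rho(1+\nu)+\nu^2\rho=\langle X,S\rangle-\rho\nu .
$$
For the difference of two points of $\mathcal F$, (4.4) gives $\operatorname{tr}(\Delta X+\Delta S)=\rho\,\Delta\nu$. Hence
$$
0=\langle\Delta X-\Delta\nu\,E,\;\Delta S-\Delta\nu\,E\rangle=\langle\Delta X,\Delta S\rangle,
$$
which proves (F2).

The system has $2n+m+3$ unknowns and $n+m+2$ equations, and $(X,S)$ determines $(y,\nu)$. Therefore $\dim\mathcal F\ge n+1$. By (F2), the map $(X,S)\mapsto X+S$ is injective on $\mathcal F$, so equality holds. $\square$

**4.2. Solving the linear systems.**

**Lemma 4.2.** *For a fixed scaling point $(w,w_0)\in\operatorname{int}\mathcal C$, system (3.1) can be solved for $k$ successive right-hand sides with one factorization of $AP(w)A^T$ and $k+2$ solves.*

*Proof.* The system consists of (4.1)–(4.4) and two equations of the form
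$$
x+P(w)s=f,\qquad\tau+w_0^2\kappa=f_0 .
$$
Eliminating $x$ and $s$ from (4.1) gives
$$
AP(w)A^Ty=\tau\bigl(\bar b+AP(w)\bar c\bigr)-\nu\bigl(\bar r_b+AP(w)\bar r_c\bigr)-Af .
$$
The two vectors in parentheses do not depend on $(f,f_0)$, and they take two solves in total. For each right-hand side, one more solve expresses $y$ as an affine function of $(\tau,\nu)$, and hence also $s$, $x$ and $\kappa$. Equations (4.3) and (4.4) then form a $2\times2$ system in $(\tau,\nu)$. It is nonsingular, because (3.1) has exactly one solution. $\square$

**4.3. The algorithm and its output.**

**Algorithm 4.1.** An infeasible IPM with frozen NT-scaling

```
Input:
    accuracy parameter ε;
    barrier update parameter θ, 0 < θ < 1;
    initialization parameter ζ > 0.
begin
    N := ⌈ Λ / log(1/(1 − θ)) ⌉;
    run Algorithm 3.1 on the space defined by (4.1)–(4.4),
        obtaining (x, τ), (s, κ) and the associated (y, ν);
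    return (ζ/τ)(x, y, s).
end
```

**Lemma 4.3.** *Suppose that (CP) and (CD) have optimal solutions $x^*$ and $(y^*,s^*)$ with $\langle x^*,s^*\rangle=0$ and $\operatorname{tr}(x^*+s^*)\le r\zeta$. Then Algorithm 4.1 returns an $\varepsilon$-solution.*

*Proof.* Let $\mu=(1-\theta)^N$, so that $9r^2\Gamma\mu\le\varepsilon$. By Theorem 3.6 and Lemma 4.1, we have $X,S\in\operatorname{int}\mathcal C$ and $0<\nu\le\mu$. Write the vector $d$ in (3.6) as $(d',d_0)\in\mathcal J\times\mathbb R$. The scaling acts separately on the two factors, so
$$
\langle x,s\rangle=\mu(r-\|d'\|^2)\le r\mu,\qquad\tau\kappa=\mu(1-d_0^2)\ge\tfrac23\mu. \tag{4.6}
$$

Put $X^*=(x^*/\zeta,1)$ and $S^*=(s^*/\zeta,0)$. Both $(X^*,S^*)$ and $(X-\nu E,S-\nu E)$ belong to $\mathcal H$. Polarization of (4.5) gives $\langle X-\nu E,S^*\rangle+\langle S-\nu E,X^*\rangle=0$. Since $\langle x,s^*\rangle$ and $\langle s,x^*\rangle$ are nonnegative,
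$$
\kappa\le\langle X,S^*\rangle+\langle S,X^*\rangle=\nu\operatorname{tr}(X^*+S^*)\le(r+1)\mu .
$$
With (4.6), this yields $1/\tau\le\frac32(r+1)\le3r$.

By (4.1) and (4.2), the returned triple has residuals $(\nu/\tau)r_b^0$ and $(\nu/\tau)r_c^0$. Their norms are at most $3r\mu\Gamma\le\varepsilon$. The inner product of its two cone components is at most $r\zeta^2\mu/\tau^2\le9r^2\Gamma\mu\le\varepsilon$. $\square$

**4.4. Iteration bound.** We now arrive at the main result. Its hypothesis holds in particular when $x^*+s^*\preceq_{\mathcal K}\zeta e$, as assumed in [5, Theorem 4.8].

**Theorem 4.4.** *Suppose that (CP) and (CD) have optimal solutions $x^*$ and $(y^*,s^*)$ with $\langle x^*,s^*\rangle=0$ and $\operatorname{tr}(x^*+s^*)\le r\zeta$. For every $\theta\in(0,1)$, Algorithm 4.1 finds an $\varepsilon$-solution with at most*
$$
\left\lceil\frac{\Lambda}{\log\frac1{1-\theta}}\right\rceil+N'+1
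$$
*factorizations of matrices $AP(w)A^T$, each used for at most $M+2$ solves. Here $M$ and $N'$ are given by (3.4) and (3.5) with $\rho=r+1$, and they satisfy*
$$
M\le19+\frac{30\,r\theta^2}{1-\theta},\qquad N'\le\lceil\log_2\log_2M\rceil .
$$

*Proof.* By Theorem 3.6 and Lemmas 4.1–4.3, only the bound on $M$ remains to be shown. Put $\beta=1/q-1$, so that $\beta\le\theta/q$. Since $12\beta\le6+6\beta^2$,
$$
M=\bigl\lceil12(r+1)\beta^2+12(1+\beta)\bigr\rceil\le19+(12r+18)\beta^2\le19+\frac{30\,r\theta^2}{1-\theta}. \tag{4.7}
$$
$\square$

The algorithm is well defined, with the same counts, even when the hypothesis fails. An output that is not an $\varepsilon$-solution therefore proves that no optimal pair with zero gap and $\operatorname{tr}(x^*+s^*)\le r\zeta$ exists.

**Corollary 4.5.** *Under the hypothesis of Theorem 4.4, each of the following suffices to find an $\varepsilon$-solution. All implied constants are absolute.*

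(i) *A total of $\lceil\Lambda/\log2\rceil+\lceil\log_2\log_2(3r+21)\rceil+1$ factorizations, with at most $2.1r+23$ solves each.*

(ii) *For any $p\in[1,\sqrt r]$, a total of $O(p\Lambda)$ factorizations and $O(r\Lambda/p)$ solves.*

(iii) *For any $\eta\in(0,1]$, a total of $O(\Lambda/(\eta\log2r))$ factorizations, with $O(r^{1+\eta})$ solves each.*

*Proof.* For (i), take $\theta=1/2$. Then $\beta=\sqrt2-1$, and the equality in (4.7) gives $M\le2.1r+21$.

For (ii), take $\theta=1/(2p)$. Then $N\le\lceil2p\Lambda\rceil$ and $M=O(r/p^2)$. Also $N'=O(\Lambda)$, because $\Lambda\ge2\log3r$.

For (iii), take $1-\theta=(2r)^{-\eta}$. Then $N=\lceil\Lambda/(\eta\log2r)\rceil\ge2/\eta$ and $M\le25(2r)^{1+\eta}$. Condition (3.5) holds as soon as $2^{N'-2}\ge2/\eta$. Hence $N'\le2+\lceil\log_2(2/\eta)\rceil=O(N)$. $\square$

By (iii), a bounded number of factorizations suffices when $\eta$ is fixed and $\Gamma/\varepsilon$ is at most a fixed power of $r$.

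**4.5. Arithmetic cost.** Let $C_F$ bound the cost of a factorization. Let $C_S\le C_F$ bound the cost of one solve, one spectral decomposition in $\mathcal J$, and a bounded number of vector operations and products with $A$, $A^T$ and $P(\cdot)$. The bound of [5] corresponds to a cost of $O(rC_F\Lambda)$, and that of short-step methods to $O(\sqrt r\,C_F\Lambda)$.

**Corollary 4.6.** *Under the hypothesis of Theorem 4.4, an $\varepsilon$-solution can be found at cost*
$$
O\Bigl(\bigl(C_F+\sqrt{r\,C_FC_S}\,\bigr)\Lambda\Bigr).
$$
*In particular, the cost is $O(C_F\Lambda)$ if $rC_S\le C_F$.*

*Proof.* By Corollary 4.5(ii), the cost is $O((pC_F+rC_S/p)\Lambda)$. Take $p=\max\{1,\sqrt{rC_S/C_F}\}$, which lies in $[1,\sqrt r]$. $\square$

As an illustration, consider SDO with matrices of order $r$, and charge $O(r^3)$ operations for a spectral decomposition. For dense data with $m\ge r$, classical arithmetic gives $C_F=O(m^2r^2)$ and $C_S=O(mr^2)$. The whole run then costs $O(m^2r^2\Lambda)$, the same order as $\Lambda$ ordinary NT-steps.

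Suppose instead that $m\ge r^{3/2}$ and that each constraint matrix has $O(1)$ nonzero entries. Let $\omega\in(2,8/3]$ be such that matrices of order $m$ can be multiplied in $O(m^\omega)$ operations. Then $C_F=O(m^\omega)$ and $C_S=O(m^2)$, and the cost is
$$
O\bigl((m^\omega+\sqrt r\,m^{1+\omega/2})\Lambda\bigr).
$$
For $m=\Theta(r^{3/2})$ this is $O(r^{2+3\omega/4}\Lambda)$. At that size, the general-purpose bound of [8] contains the larger term $r^{1/2+3\omega/2}$, and those of [7, 12] contain $r^{9/2}$.

## 5. Concluding remarks

Under the assumption made in [5], one matrix factorization and $O(r)$ solves per halving of the barrier parameter suffice for every symmetric cone, followed by $O(\log\log3r)$ further factorizations at the end. Varying $\theta$ gives a family of methods that reaches from the short-step bound to a bounded number of factorizations at polynomial accuracy.

Several questions remain open. In Corollary 4.5(ii), the product of the numbers of factorizations and solves per unit of $\Lambda$ is of order $r$. We do not know whether this can be lowered, since Proposition 3.7 concerns only recentering with a single matrix. It would also be interesting to replace $r$ by $m$ throughout the tradeoff, perhaps with the weights of [26]. Finally, our analysis assumes exact arithmetic, and we have not studied the effect of rounding errors or the practical performance of the method.

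## References

[1] B. Chen and P. T. Harker, *A non-interior-point continuation method for linear complementarity problems*, SIAM J. Matrix Anal. Appl., 14 (1993), pp. 1168–1190.

[2] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, in Proc. COLT, 2020.

[3] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[4] L. Faybusovich, *Euclidean Jordan algebras and interior-point algorithms*, Positivity, 1 (1997), pp. 331–357.

[5] G. Gu, M. Zangiabadi, and C. Roos, *Full Nesterov-Todd step interior-point methods for symmetric optimization*, preprint, Optimization Online, 2008.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 73 (1967), pp. 957–961.

[7] B. Huang, S. Jiang, Z. Song, R. Tao, and R. Zhang, *Solving SDP faster: A robust IPM framework and efficient implementation*, in Proc. FOCS, 2022.

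[8] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song, *A faster interior point method for semidefinite programming*, in Proc. FOCS, 2020.

[9] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[10] B. Kheirfam and N. Mahdavi-Amiri, *New complexity analysis of a full Nesterov-Todd step infeasible interior-point algorithm for symmetric optimization*, Kybernetika, 49 (2013), pp. 883–896.

[11] Y. T. Lee and A. Sidford, *Solving linear programs with sqrt(rank) linear system solves*, arXiv:1910.08033, 2019.

[12] Y. T. Lee, A. Sidford, and S. C. Wong, *A faster cutting plane method and its implications for combinatorial and convex optimization*, in Proc. FOCS, 2015.

[13] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405–418.

[14] T. Lin, S. Ma, Y. Ye, and S. Zhang, *An ADMM-based interior-point method for large-scale linear programming*, Optim. Methods Softw., 36 (2021), pp. 389–424.

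[15] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[16] B. F. Lourenço, T. Kitahara, M. Muramatsu, and T. Tsuchiya, *An extension of Chubanov's algorithm to symmetric cones*, Math. Program., 173 (2019), pp. 117–149.

[17] Z.-Q. Luo, J. F. Sturm, and S. Zhang, *Conic convex programming and self-dual embedding*, Optim. Methods Softw., 14 (2000), pp. 169–218.

[18] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[19] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[20] Yu. Nesterov and M. J. Todd, *Primal-dual interior-point methods for self-scaled cones*, SIAM J. Optim., 8 (1998), pp. 324–364.

[21] J. Peña and N. Soheili, *Solving conic systems via projection and rescaling*, Math. Program., 166 (2017), pp. 87–111.

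[22] F. Permenter, *A geodesic interior-point method for linear optimization over symmetric cones*, arXiv:2008.08047, 2020.

[23] C. Roos, *A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization*, SIAM J. Optim., 16 (2006), pp. 1110–1136.

[24] C. Roos, *An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization*, SIAM J. Optim., 25 (2015), pp. 102–114.

[25] *Solving linear programs in truly matrix multiplication time*, preprint, arXiv:2612.24403, 2026.

[26] Z. Song and R. Zhang, *A matrix Lee-Sidford barrier and faster semidefinite programming*, arXiv:2611.30757, 2026.

[27] Y. Ye, M. J. Todd, and S. Mizuno, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Math. Oper. Res., 19 (1994), pp. 53–67.

[28] G. Zhang, Y. Yuan, and D. Sun, *An efficient HPR algorithm for the Wasserstein barycenter problem with $O(\mathrm{Dim}(P)/\varepsilon)$ computational complexity*, arXiv:2211.14881, 2022.
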